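\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{\LARGE \bf A Short Proof of the Derivative Confidence Bound for Safety-Aware Learning-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a safety constraint depends on the unknown part of a system's dynamics, a barrier certificate needs a confidence interval for the derivative of that part. Chekan and Langbort obtain one from noisy function values by Gaussian process (GP) regression. We give a short, self-contained proof of their theorem. One application of the Cauchy--Schwarz inequality reduces all estimation errors to a single real sequence, and a one-dimensional Gaussian convolution bounds that sequence. No covariance operator, multivariate Gaussian integral or self-normalized inequality is used. For noise parameter $\sigma\le1$ we obtain the stated theorem with a smaller radius. For $\sigma>1$ we show that its factor $1/\sigma^2$ is incorrect, and we prove it with $1/\sigma$, which is best possible. We close by applying the bound to stability and safety certificates on a grid.
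\end{abstract}

\section{INTRODUCTION}

A controller that learns during operation has to certify safety from data that it selected itself. GP confidence intervals remain valid under such adaptive sampling, and they have been combined with control Lyapunov functions (CLFs) \cite{berkenkamp} and control barrier functions (CBFs) \cite{cheng}. Chekan and Langbort \cite{CL} let the safe set depend on the unknown term $d$ of the dynamics, so that the barrier condition involves the unmeasured derivative $d'$. Their main theorem \cite[Thm.~2]{CL} bounds the error in the GP estimate of $d'$ at all states and times. Its proof is our subject.

Bounds of this kind for function values go back to Srinivas et al.\ \cite{srinivas}. The usual proof splits the error into a bias term and a noise term, and rewrites both with a covariance operator on the reproducing kernel Hilbert space (RKHS). It then applies a self-normalized inequality, which comes from the method of mixtures \cite{RS,APS}. In infinite dimension, that inequality has been proved with Gaussian measures on Hilbert space \cite{AY}, with a double mixture \cite{CG}, and by truncation and passage to the limit \cite{WWR}. The proof in \cite{CL} follows this route, importing the inequality of \cite{CG} and the derivative reproducing property of \cite{zhou}.

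More recent arguments avoid the split. Kirschner et al.\ \cite{KKMM} compare prior and posterior densities of a finite-dimensional parameter, and remark that the result extends to kernels. The closest work to ours is that of Flynn and Reeb \cite{FR}. They start from a tail bound for data-dependent mixing distributions \cite{FRKP} and evaluate an $n$-dimensional Gaussian integral. They then solve a Lagrangian problem over the RKHS, or complete a square with the covariance operator, and finally show that the data-dependent quadratic terms cancel. The order of the resulting radius is optimal in the worst case over kernels \cite{HS}.

Our proof reaches the same radius in two steps. First, we regard the function and the noise together as one vector, which the measurements observe exactly. Cauchy--Schwarz then bounds the error of every linear functional, with the posterior variance already in its final form. This replaces all the operator identities, the duality and the cancellation. Second, the one random factor in that bound changes by a scalar quadratic at each sample, and we control it by convolving two normal densities on the line. This replaces the multivariate mixture and its construction.

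The ingredients are known, and the contribution is the proof assembled from them. The first step is the hypercircle inequality of Golomb and Weinberger \cite{GW}; noise is absorbed into the Hilbert space in a similar way for deterministic bounds in \cite{kanagawa,lahr}. The second step uses the classical prediction error decomposition (see \cite{ZK} for kernels) and mixes one observation at a time, as in \cite{KKMM}. The inequality in Lemma~\ref{lem:prob} and the radius in Theorem~\ref{thm:all} both appear in \cite{FR}. We prove each of these facts where it is used.

Section~\ref{sec:pre} gives the model and the statement to be proved. Section~\ref{sec:gp} contains the whole proof and identifies the correct constant. Section~\ref{sec:grid} returns to the control certificates, and Section~\ref{sec:end} concludes. Two complementary proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:pre}

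As in \cite{CL}, we study the scalar system
\begin{equation*}
\dot x=f(x)+g(x)u+d(x)
\end{equation*}
on a nondegenerate interval $\mathcal X$, with safe set $\{x:h(x)+Md(x)\ge0\}$. Only $d$ is unknown. At states $x_1,x_2,\dots$ we measure $y_t=d(x_t)+\omega_t$.

\begin{assumption}\label{as:noise}
There are a filtration $(\mathcal F_t)_{t\ge0}$ and $R>0$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $\omega_t$ is $\mathcal F_t$-measurable, and
\begin{equation}\label{eq:subg}
\mathbb E\big[e^{\lambda\omega_t-\lambda^2R^2/2}\mid\mathcal F_{t-1}\big]\le1
\quad\text{for all }\lambda\in\mathbb R.
\end{equation}
\end{assumption}

Both noise models mentioned in \cite{CL} satisfy this with $R=\sigma$: independent $\mathcal N(0,\sigma^2)$ noise, and conditionally centered noise bounded by $\sigma$. Inequality (\ref{eq:subg}) extends to $\mathcal F_{t-1}$-measurable $\lambda$, by rounding $\lambda$ to finer and finer grids and applying Fatou's lemma.

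\begin{assumption}\label{as:kernel}
The kernel $k\in C^2(\mathcal X\times\mathcal X)$ is symmetric and positive semidefinite, and $d$ lies in its RKHS $\mathcal H_k$ with $\|d\|_k\le B_d$.
\end{assumption}

These assumptions are in force throughout. Recall that $\langle v,k(x,\cdot)\rangle_k=v(x)$ for $v\in\mathcal H_k$. Fix $\sigma>0$ and $\delta\in(0,1)$, and put
\begin{gather*}
K_n=[k(x_i,x_j)]_{i,j\le n},\qquad G_n=K_n+\sigma^2I,\\
k_n(x)=[k(x_1,x),\dots,k(x_n,x)]^\top .
\end{gather*}
Write $y_{1:n}$ and $\omega_{1:n}$ for the columns of measurements and noises, and $k_{12}$ for the mixed second derivative of $k$. The GP posterior means and variances of $d$ and $d'$ are
\begin{align*}
\mu_d^n(x)&=k_n(x)^\top G_n^{-1}y_{1:n},\\
\sigma_d^n(x)^2&=k(x,x)-k_n(x)^\top G_n^{-1}k_n(x),\\
\mu_{\partial d}^n(x)&=k_n'(x)^\top G_n^{-1}y_{1:n},\\
\sigma_{\partial d}^n(x)^2&=k_{12}(x,x)-k_n'(x)^\top G_n^{-1}k_n'(x).
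\end{align*}
We use these formulas only as definitions. For $n=0$, empty sums are $0$ and empty determinants are $1$.

The information gain of the sample is the difference between the entropies of $\mathcal N(0,G_n)$ and $\mathcal N(0,\sigma^2I)$, namely
\begin{equation*}
\hat\gamma_n=\tfrac12\ln\det(\sigma^{-2}G_n).
\end{equation*}
The maximum information gain $\gamma_n$ is its supremum over $n$-point subsets of $\mathcal X$. By continuity of $k$, we have $\hat\gamma_n\le\gamma_n$ even when sample points repeat.

\begin{problem}\label{prob}
Show that, with probability at least $1-\delta$, for all $n\ge0$ and $x\in\mathcal X$,
\begin{multline}\label{eq:target}
|d'(x)-\mu_{\partial d}^n(x)|\\
\le\Big(B_d+\alpha R\sqrt{2(\gamma_n+1+\ln(1/\delta))}\Big)\sigma_{\partial d}^n(x).
\end{multline}
\end{problem}

With $\alpha=1/\sigma^2$ this is \cite[Thm.~2]{CL}, where the sample count is written $n-1$. We will see that the statement is true in general exactly when $\alpha\ge1/\sigma$.

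\section{Gaussian Process Confidence Sets}\label{sec:gp}

\subsection{Basic results}

We treat all functionals $\langle d,v\rangle_k$ at once. For $v\in\mathcal H_k$, let $v_{1:n}=[v(x_1),\dots,v(x_n)]^\top$ and
\begin{align*}
m_n(v)&=v_{1:n}^\top G_n^{-1}y_{1:n},\\
s_n^2(v)&=\|v\|_k^2-v_{1:n}^\top G_n^{-1}v_{1:n}.
\end{align*}
The first lemma is deterministic. It bounds every error in terms of the single sequence
\begin{equation*}
W_n=\sigma^{-2}\|\omega_{1:n}\|^2-y_{1:n}^\top G_n^{-1}y_{1:n}.
\end{equation*}

\begin{lemma}\label{lem:det}
For all $n\ge0$ and $v\in\mathcal H_k$, we have $s_n^2(v)\ge0$ and
\begin{equation*}
\big(\langle d,v\rangle_k-m_n(v)\big)^2\le\big(\|d\|_k^2+W_n\big)\,s_n^2(v).
\end{equation*}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In $\mathcal H_k\oplus\mathbb R^n$, consider
\begin{equation*}
\psi_t=(k(x_t,\cdot),\sigma e_t),\quad p=(d,\omega_{1:n}/\sigma),\quad q=(v,0).
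\end{equation*}
The $\psi_t$ have Gram matrix $G_n$, and $\langle p,\psi_t\rangle=y_t$, $\langle q,\psi_t\rangle=v(x_t)$. So the orthogonal projections of $p$ and $q$ onto the span of the $\psi_t$ have coefficients $G_n^{-1}y_{1:n}$ and $G_n^{-1}v_{1:n}$. The components orthogonal to that span therefore satisfy
\begin{gather*}
\|p^\perp\|^2=\|d\|_k^2+W_n,\qquad\|q^\perp\|^2=s_n^2(v),\\
\langle p^\perp,q^\perp\rangle=\langle d,v\rangle_k-m_n(v).
\end{gather*}
Apply the Cauchy--Schwarz inequality.
\end{proof}

The second lemma bounds $W_n$, one sample at a time.

\begin{lemma}\label{lem:prob}
With probability at least $1-\delta$, for all $n\ge0$,
\begin{equation*}
W_n\le\frac{2R^2}{\sigma^2}\big(\hat\gamma_n+\ln(1/\delta)\big).
\end{equation*}
\end{lemma}

\begin{proof}
Put $S_n=\exp\big(\sigma^2W_n/(2R^2)-\hat\gamma_n\big)$, so that $S_0=1$. We must show that $S_n$ ever exceeds $1/\delta$ with probability at most $\delta$. The numbers
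\begin{equation*}
a=\mu_d^{t-1}(x_t)-d(x_t),\qquad r=1+\sigma^{-2}\sigma_d^{t-1}(x_t)^2
\end{equation*}
are $\mathcal F_{t-1}$-measurable, and $r\ge1$ by Lemma~\ref{lem:det} with $v=k(x_t,\cdot)$. With $c=G_{t-1}^{-1}k_{t-1}(x_t)$ we have
\begin{equation*}
G_t=\begin{pmatrix}I&0\\c^\top&1\end{pmatrix}
\begin{pmatrix}G_{t-1}&0\\0&\sigma^2r\end{pmatrix}
\begin{pmatrix}I&c\\0&1\end{pmatrix}
\end{equation*}
and $y_t-c^\top y_{1:t-1}=\omega_t-a$. Thus sample $t$ adds $\frac12\ln r$ to $\hat\gamma$ and adds $(\omega_t-a)^2/(\sigma^2r)$ to $y^\top G^{-1}y$. Hence
\begin{equation*}
\frac{S_t}{S_{t-1}}=\frac1{\sqrt r}\exp\Big(\frac{\omega_t^2}{2R^2}-\frac{(\omega_t-a)^2}{2rR^2}\Big).
\end{equation*}
This is the density of $\mathcal N(a,rR^2)$ divided by that of $\mathcal N(0,R^2)$, evaluated at $\omega_t$. Variances add under convolution, so $\mathcal N(a,rR^2)$ is the average of $\mathcal N(\theta,R^2)$ over $\theta=a+R\sqrt{r-1}\,\xi$, where $\xi$ is an independent standard normal variable. Therefore
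\begin{equation*}
\frac{S_t}{S_{t-1}}=\mathbb E_\xi\exp\Big(\frac{\theta\omega_t}{R^2}-\frac{\theta^2}{2R^2}\Big).
\end{equation*}
Tonelli's theorem and (\ref{eq:subg}) with $\lambda=\theta/R^2$ give $\mathbb E[S_t\mid\mathcal F_{t-1}]\le S_{t-1}$.

We finish with Ville's argument \cite{ville}. If $T$ is the first time that $S_t>1/\delta$, then $\mathbb P(T\le n)\le\delta\,\mathbb E S_{\min(T,n)}\le\delta$ for every $n$. So $\mathbb P(T<\infty)\le\delta$.
\end{proof}

\begin{theorem}\label{thm:all}
Let
\begin{equation*}
\beta_n=B_d^2+\frac{2R^2}{\sigma^2}\big(\hat\gamma_n+\ln(1/\delta)\big).
\end{equation*}
With probability at least $1-\delta$, for all $n\ge0$ and $v\in\mathcal H_k$,
\begin{equation*}
|\langle d,v\rangle_k-m_n(v)|\le\sqrt{\beta_n}\,s_n(v).
\end{equation*}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:prob} into Lemma~\ref{lem:det}.
\end{proof}

\subsection{Estimating derivatives and products}

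It remains to choose $v$. The difference quotient argument below is standard (compare \cite{zhou} and \cite[Sec.~4.3]{SC}).

\begin{theorem}\label{thm:main}
The function $d$ is differentiable. With probability at least $1-\delta$, for all $n\ge0$ and $x\in\mathcal X$,
\begin{align}
|d(x)-\mu_d^n(x)|&\le\sqrt{\beta_n}\,\sigma_d^n(x),\label{eq:val}\\
|d'(x)-\mu_{\partial d}^n(x)|&\le\sqrt{\beta_n}\,\sigma_{\partial d}^n(x).\label{eq:der}
\end{align}
In particular, (\ref{eq:target}) holds for every $\alpha\ge1/\sigma$, and so for $\alpha=1/\sigma^2$ whenever $\sigma\le1$.
\end{theorem}

\begin{proof}
Taking $v=k(x,\cdot)$ in Theorem~\ref{thm:all} gives (\ref{eq:val}). For $\epsilon\ne0$ with $x+\epsilon\in\mathcal X$, let $v_\epsilon=(k(x+\epsilon,\cdot)-k(x,\cdot))/\epsilon$. As $\epsilon,\eta\to0$,
\begin{equation*}
\langle v_\epsilon,v_\eta\rangle_k=\int_0^1\!\!\int_0^1k_{12}(x+s\epsilon,x+t\eta)\,ds\,dt\to k_{12}(x,x).
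\end{equation*}
Hence $\|v_\epsilon-v_\eta\|_k^2\to0$, and $v_\epsilon$ converges to some $v\in\mathcal H_k$ with $\|v\|_k^2=k_{12}(x,x)$. For any $\varphi\in\mathcal H_k$, the number $\langle\varphi,v_\epsilon\rangle_k$ is a difference quotient of $\varphi$, so $\varphi'(x)$ exists and equals $\langle\varphi,v\rangle_k$. Taking $\varphi=d$ and $\varphi=k(x_t,\cdot)$ gives $\langle d,v\rangle_k=d'(x)$ and $v_{1:n}=k_n'(x)$. For this $v$, Theorem~\ref{thm:all} is (\ref{eq:der}). Finally,
\begin{equation*}
\sqrt{\beta_n}\le B_d+\frac R\sigma\sqrt{2(\gamma_n+\ln(1/\delta))},
\end{equation*}
which yields (\ref{eq:target}).
\end{proof}

This completes the proof of the main theorem. Lemmas~\ref{lem:det} and \ref{lem:prob} use no geometry of $\mathcal X$. So on an open subset of a Euclidean space, the same proof bounds all directional derivatives on one event, with the same $\beta_n$. It also covers any $\mathcal X\subset\mathbb R$ without isolated points, if $k$ has a $C^2$ extension to a neighborhood of $\mathcal X\times\mathcal X$.

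The next result shows that the condition on $\alpha$ cannot be relaxed. It is proved in the Appendix.

\begin{proposition}\label{prop:sharp}
Let $\sigma>0$, $0<\alpha<1/\sigma$ and $R=\sigma$. Let the noise be i.i.d., either $\mathcal N(0,\sigma^2)$ or uniform on $\{-\sigma,\sigma\}$. In each case there are $\delta\in(0,1)$ and an instance of Assumptions~\ref{as:noise} and \ref{as:kernel} in which (\ref{eq:target}) fails with probability greater than $\delta$.
\end{proposition}

Thus the statement with $\alpha=1/\sigma^2$ is false for every $\sigma>1$, and Theorem~\ref{thm:main} proves it for every $\sigma$ for which it is true. The restriction is implicit in the proof in \cite{CL}, which uses $\sigma^2<1+2/T$ for a horizon $T>n$.

The other two confidence theorems of \cite{CL} follow, with the same correction for $\sigma>1$. Its Theorem~1 is implied by (\ref{eq:val}). Its Theorem~3 concerns $dd'$, and assumes that $d^2/2$ lies in $\mathcal H_k$ and is itself measured with additive sub-Gaussian noise. It is implied by (\ref{eq:der}) applied to $d^2/2$. One can also bound the product without those extra assumptions. Expanding $dd'$ around the two means, (\ref{eq:val}) and (\ref{eq:der}) give, at every $x$,
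\begin{multline}\label{eq:prod}
|dd'-\mu_d^n\mu_{\partial d}^n|\le\beta_n\sigma_d^n\sigma_{\partial d}^n\\
+\sqrt{\beta_n}\big(|\mu_d^n|\sigma_{\partial d}^n+|\mu_{\partial d}^n|\sigma_d^n\big).
\end{multline}

\section{Exponential CLF-CBF Constraints on a Grid}\label{sec:grid}

Take a Lyapunov function $V$, a policy $\pi$ and gains $K_V,K_H$, with $V$ and $h$ differentiable. The stability and safety conditions of \cite{CL} are $\dot{\mathcal V}\le0$ and $\dot{\mathscr H}\ge0$, where
\begin{align*}
\dot{\mathcal V}&=V'\,(f+g\pi+d)+K_VV,\\
\dot{\mathscr H}&=(h'+Md')(f+g\pi+d)+K_H(h+Md).
\end{align*}
At each state, both expressions are affine in $(d,d',dd')$. Let these three quantities range over the intervals (\ref{eq:val})--(\ref{eq:prod}). Denote the resulting maximum of the first expression by $u^n_{\dot{\mathcal V}}$, and the minimum of the second by $l^n_{\dot{\mathscr H}}$.

\begin{corollary}\label{cor:grid}
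With probability at least $1-\delta$, the following holds for all $n\ge0$, all $\tau>0$, and all policies for which $\dot{\mathcal V}$ and $\dot{\mathscr H}$ are Lipschitz, with constants $L_{\dot{\mathcal V}}$ and $L_{\dot{\mathscr H}}$. If a grid point $z\in\mathcal X$ satisfies
\begin{equation*}
u^n_{\dot{\mathcal V}}(z)\le-L_{\dot{\mathcal V}}\tau,\qquad
l^n_{\dot{\mathscr H}}(z)\ge L_{\dot{\mathscr H}}\tau,
\end{equation*}
then $\dot{\mathcal V}(x)\le0\le\dot{\mathscr H}(x)$ for all $x\in\mathcal X$ with $|x-z|\le\tau$.
\end{corollary}

The proof, given in the Appendix, is the discretization argument of \cite{berkenkamp} and \cite[Thm.~4]{CL}. All three intervals hold on one event, so no union bound is needed and the policy may depend on the data. We assert the conditions only near grid points that pass the test. The statement in \cite{CL} asserts them on the whole intersection of the true safe set with a sublevel set of $V$, which follows when these neighborhoods cover that intersection.

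\section{Summary and Conclusion}\label{sec:end}

We proved the derivative confidence bound of \cite{CL} from one orthogonal projection and one scalar supermartingale. The argument needs no time horizon and treats function values and derivatives on the same event. We also determined the sharp factor $\alpha=1/\sigma$, which improves the stated bound when $\sigma<1$ and corrects it when $\sigma>1$. The resulting intervals can be used directly in the CLF and CBF tests on a grid.

\section*{APPENDIX}

\textbf{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Since $\alpha\sigma<1$, we can choose $b>0$ with $\rho:=\sqrt{b/(1+b)}>\alpha\sigma$. For an integer $n$ fixed below, take $\mathcal X=[-1,1]$, $d=0$, any $B_d>0$, and
\begin{equation*}
k(x,x')=\frac{b\sigma^2}{n}\,xx',\qquad x_1=\dots=x_n=1.
\end{equation*}
The kernel has rank one, so $\gamma_n=\frac12\ln(1+b)$. If $\mathbf 1$ is the all-ones vector, then $G_n\mathbf 1=\sigma^2(1+b)\mathbf 1$ and $k_n'(x)=(b\sigma^2/n)\mathbf 1$. It follows that
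\begin{equation*}
\mu_{\partial d}^n(x)=\frac{\rho^2}{n}\sum_{t=1}^n\omega_t,\qquad
\sigma_{\partial d}^n(x)=\frac{\rho\sigma}{\sqrt n}.
\end{equation*}
Put $Z_n=\sum_{t\le n}\omega_t/(\sigma\sqrt n)$. Then (\ref{eq:target}) fails at time $n$ exactly when $|Z_n|>z_\delta$, where
\begin{equation*}
z_\delta=\frac{B_d+\alpha\sigma\sqrt{\ln(1+b)+2+2\ln(1/\delta)}}{\rho}
\end{equation*}
does not depend on $n$. For a standard normal $Z$, as $\delta\to0$,
\begin{equation*}
-\ln\mathbb P(|Z|>z_\delta)\sim\frac{z_\delta^2}{2}\sim\Big(\frac{\alpha\sigma}{\rho}\Big)^2\ln\frac1\delta .
\end{equation*}
Because $\alpha\sigma/\rho<1$, we can fix $\delta$ with $\mathbb P(|Z|>z_\delta)>\delta$. For Gaussian noise, take $n=1$. For noise uniform on $\{-\sigma,\sigma\}$, the central limit theorem gives $\mathbb P(|Z_n|>z_\delta)>\delta$ once $n$ is large.
\end{proof}

For a numerical instance, take $\sigma=10$, $\alpha=1/\sigma^2$, $n=b=1$, $B_d=0.1$, $\delta=0.05$ and $\omega_1=\pm10$. The error is always $\sigma_{\partial d}^1(x)/\sqrt2$, while (\ref{eq:target}) allows less than $0.4\,\sigma_{\partial d}^1(x)$.

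\medskip
\textbf{Proof of Corollary \ref{cor:grid}}

\begin{proof}
On the event of Theorem~\ref{thm:main}, the bounds (\ref{eq:val})--(\ref{eq:prod}) hold for all $n$ and all states. Hence $\dot{\mathcal V}(z)\le u^n_{\dot{\mathcal V}}(z)$ and $\dot{\mathscr H}(z)\ge l^n_{\dot{\mathscr H}}(z)$ for every policy. If $|x-z|\le\tau$, then
\begin{align*}
\dot{\mathcal V}(x)&\le u^n_{\dot{\mathcal V}}(z)+L_{\dot{\mathcal V}}\tau\le0,\\
\dot{\mathscr H}(x)&\ge l^n_{\dot{\mathscr H}}(z)-L_{\dot{\mathscr H}}\tau\ge0,
\end{align*}
as claimed.
\end{proof}

\end{document}
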